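# The cost of not knowing the arrival order in pricing with network externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller offers private prices to $n$ buyers who arrive in uniformly random order. Valuations are known, and each purchase adds a nonnegative amount $w_{ij}\le W$ to the valuations of later buyers. We ask how much expected profit the seller loses by not knowing the order in advance. Let $A=\sum_{i<j}|w_{ij}-w_{ji}|$ be the total asymmetry of the influences. We show that a strategy computed by one minimum cut loses at most $\frac12\min\{A,\sqrt{nWA}\}$. In the worst case no online strategy improves this by more than a constant factor, even on unweighted networks. We also show that, with weights written in binary, it is PSPACE-complete to decide whether any online strategy has positive expected profit. Hence the online optimum has no polynomial-time multiplicative approximation unless P = PSPACE.

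*Keywords:* Social networks, Pricing, Online algorithm, Minimum cut, PSPACE

## 1. Introduction

When a product becomes more valuable as it spreads, it may pay to sell to an influential customer below cost. The discount is recovered only if the people she influences come later. A seller who cannot choose or foresee the order of her customers is therefore placing a bet with every discount.

Ehsani, Ghodsi, Khajenezhad, Mahini and Nikzad [1] studied this situation for additive influences and a uniformly random order. For private prices they found two extremes. With symmetric influences the order is irrelevant, and a minimum cut gives the optimal strategy. On a directed triangle, a seller who knows the order can make a profit while an online seller cannot, so no positive competitive ratio exists.

A network may well have both mutual and one-way links, and neither result covers it. In this paper we ask how the value of knowing the order grows with the asymmetry of the network.

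**Our results.** In Section 3, we consider strategies that decide whether to serve a buyer from her identity and her position in the order alone. The best such strategy is found by one minimum cut. We prove that it earns within $\frac12\min\{A,\sqrt{nWA}\}$ of the expected offline optimum. In an unweighted network with $m$ one-way links, the loss is thus at most $\frac12\sqrt{nm}$, however many mutual links there are. The case $A=0$ is the symmetric theorem of [1].

In Section 4, we show that an additive guarantee is the right kind to seek. Deciding whether the online optimum is positive is PSPACE-complete, although the offline problem is a minimum cut for every order. The reduction uses exponentially large weights.

In Section 5, we prove that the bound of Section 3 is tight up to a constant factor against all online strategies. We also show that serving a fixed set of buyers, as in the symmetric case, can lose $\Omega(A)$ on dense networks.

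**Related work.** The closest work is [1]. Its inapproximability statement for private prices rests on the triangle, which compares the online and offline sellers. To our knowledge, neither the worst-case difference between them nor the computational complexity of the asymmetric problem has been determined before.

Hartline et al. [2] and Fotakis and Siminelakis [3] let the seller choose the order, and obtain NP-hardness results and constant-factor approximations. Papadimitriou et al. [4] show that the optimal online policy for stochastic matching is PSPACE-hard to approximate within some constant. Bei and Wu [5] bound the gain from hindsight under random restrictions, with an application to maximum cuts of random induced subgraphs.

Our upper bound uses two classical tools, Hoeffding's projections [6] and the threshold rounding behind the Lovász extension [7]. We add a clipping step, which makes the loss depend on the asymmetry rather than on the total influence. Our hardness proof uses Savitch's midpoint recursion [8].

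## 2. Model

There is a set $V$ of $n\ge2$ buyers. Buyer $i$ has influence $w_{ij}\ge0$ on buyer $j\neq i$. Her initial value minus the manufacturing cost is $b_i$, which may be negative. If the set $S$ already owns the product, her net valuation is $b_i+\sum_{j\in S}w_{ji}$. The seller knows these numbers, which are rational and written in binary.

The buyers arrive in a uniformly random order $\pi$. The seller either *serves* an arriving buyer, charging exactly her valuation, or turns her away with a higher price. Serving the set $S$ yields the profit
$$R(S,\pi)=\sum_{i\in S}b_i+\sum_{i,j\in S,\ i\text{ before }j}w_{ij}.$$

An online strategy bases each decision on the arrivals so far. Let $\mathrm{ON}$ be the largest expected profit of such a strategy. Computing an optimal strategy is the DifferentPrices problem of [1]. Let $\mathrm{OFF}=E[\max_S R(S,\pi)]$, and put
$$W=\max_{i\ne j}w_{ij},\qquad A=\sum_{i<j}|w_{ij}-w_{ji}|.$$
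A network is *unweighted* if all $w_{ij}\in\{0,1\}$. In that case $A$ counts its one-way links. We write $x_+=\max\{x,0\}$ and $\|X\|=(E[X^2])^{1/2}$.

We use the following result, which is Lemma 5 of [1].

**Maximum Weighted Set (MWS).** Given a directed graph with arbitrary node weights and nonnegative edge weights, one minimum cut computation finds a node set that maximizes the total weight of its nodes and induced edges.

## 3. Rank strategies

A *rank strategy* is a set $X\subseteq V\times\{1,\dots,n\}$. It serves buyer $i$, arriving in position $k$, if and only if $(i,k)\in X$. Let $\mathrm{RANK}$ be the largest expected profit of a rank strategy.

> **Algorithm 1.** The best rank strategy
>
> 1. Create a node $(i,k)$ of weight $b_i/n$ for every buyer $i$ and position $k$.
> 2. For $i\ne j$ and $k<l$, add an edge of weight $w_{ij}/(n(n-1))$ from $(i,k)$ to $(j,l)$.
> 3. Return a solution $X$ of MWS on this graph.

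By linearity of expectation, the weight of a set in this graph is its expected profit. So Algorithm 1 attains $\mathrm{RANK}$.

For the analysis, generate the order from independent arrival times $T_i$, uniform on $[0,1]$. We first show that fractional decisions based on a buyer's own time can be rounded.

**Lemma 1.** *Let each $Z_i\in[0,1]$ be a function of $T_i$ alone. Then*
$$\mathrm{RANK}\ \ge\ \sum_i b_iE[Z_i]+\sum_{i\ne j}w_{ij}E\big[\mathbf 1_{T_i<T_j}\min\{Z_i,Z_j\}\big].$$

**Proof.** Draw $\theta$ uniformly from $[0,1]$ and serve $i$ when $Z_i>\theta$. The expected profit is the right-hand side. The sorted list of times and $\theta$ are jointly independent of $\pi$. Conditioned on them, the rule is a rank strategy. □

Let $x_i\in\{0,1\}$ indicate that the offline seller serves $i$, with ties broken by a fixed rule. Define
$$Y_i=E[x_i\mid T_i],\qquad H_{ij}=E[x_i\mid T_i,T_j]-Y_i\quad(j\ne i).$$
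Note that $E[H_{ij}\mid T_i]=0$. The offline decision about $i$ cannot depend much on many individual arrival times.

**Lemma 2.** *For every $i$, $\sum_{j\ne i}\|H_{ij}\|^2\le\frac14$.*

**Proof.** Given $T_i$, the variables $H_{ij}$ are independent and have mean zero, so they are pairwise orthogonal. Also $E[(x_i-Y_i)H_{ij}]=\|H_{ij}\|^2$. By Bessel's inequality, the sum is at most $\|x_i-Y_i\|^2=E[Y_i(1-Y_i)]\le\frac14$. □

Taking $Z_i=Y_i$ in Lemma 1 would leave an error of order $\|H_{ij}\|$ on every link, including the mutual ones. We make this error quadratic by clipping the tails of $Y_i$.

Fix $\eta>0$ and let $\mu_i=E[Y_i]$. If $E(Y_i-\mu_i)_+\le\eta$, put $\alpha_i=\beta_i=\mu_i$. Otherwise, by continuity, choose $0\le\alpha_i<\mu_i<\beta_i\le1$ with
$$E(\alpha_i-Y_i)_+=E(Y_i-\beta_i)_+=\eta.$$
Let $Z_i=\min\{\max\{Y_i,\alpha_i\},\beta_i\}$. In both cases,
$$E[Z_i]=E[x_i],\qquad E(Y_i-Z_i)_+=E(Z_i-Y_i)_+\le\eta,\tag{1}$$
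and the last inequality is an equality if $\alpha_i<\beta_i$.

**Lemma 3.** *For $i\ne j$, let $\Delta=x_ix_j-\min\{Z_i,Z_j\}$ and $h=\|H_{ij}\|^2+\|H_{ji}\|^2$. Then*
$$E[\Delta]\le\frac{h}{16\eta},\qquad E[\mathbf 1_{T_i<T_j}\Delta]\le\frac{h}{16\eta}+4\eta.$$

**Proof.** Let $J=\mathbf 1_{Z_i<Z_j}$. Then $x_ix_j\le Jx_i+(1-J)x_j$ and $\min\{Z_i,Z_j\}=JZ_i+(1-J)Z_j$. Hence
$$E[\Delta\mid T_i,T_j]\le\big[JH_{ij}+(1-J)(Y_j-Z_j)\big]+\big[(1-J)H_{ji}+J(Y_i-Z_i)\big].\tag{2}$$

Consider the first bracket, and let $q=\Pr(\alpha_j\le Z_i<\beta_j)$. Define a function $g$ of $T_i$ to be $1$ if $Z_i<\alpha_j$, to be $0$ if $Z_i\ge\beta_j$, and to be $\frac12$ otherwise. Then $\|J-g\|=\sqrt q/2$ and $E[gH_{ij}]=0$. By Cauchy–Schwarz,
$$E[JH_{ij}]\le\tfrac12\sqrt q\,\|H_{ij}\|.$$
Next, $Y_j>Z_j$ implies $Z_j=\beta_j$, and $Y_j<Z_j$ implies $Z_j=\alpha_j$. Since $T_i$ and $T_j$ are independent,
$$E[(1-J)(Y_j-Z_j)]=\Pr(Z_i\ge\beta_j)\,E(Y_j-Z_j)_+-\Pr(Z_i\ge\alpha_j)\,E(Z_j-Y_j)_+=-\eta q.$$
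The last equality follows from (1). If $\alpha_j=\beta_j$, both of its sides are zero. So the first bracket has expectation at most
$$\tfrac12\sqrt q\,\|H_{ij}\|-\eta q\le\frac{\|H_{ij}\|^2}{16\eta}.$$

For the second bracket, let $q'=\Pr(\alpha_i<Z_j\le\beta_i)$. Outside this event, $J$ is determined by $T_j$. As above, $E[(1-J)H_{ji}]\le\frac12\sqrt{q'}\,\|H_{ji}\|$ and $E[J(Y_i-Z_i)]=-\eta q'$. This bracket therefore has expectation at most $\|H_{ji}\|^2/(16\eta)$, which proves the first claim.

For the second claim, multiply (2) by $\mathbf 1_{T_i<T_j}$ and bound each of the four terms by a positive part. We have $E(Y_i-Z_i)_+\le\eta$. Since $H_{ij}$ has mean zero,
$$E(H_{ij})_+\le\tfrac12\|H_{ij}\|\le\frac{\|H_{ij}\|^2}{16\eta}+\eta.$$
The same bounds hold with $i$ and $j$ exchanged, and adding all four gives the claim. □

**Theorem 4.** *Algorithm 1 runs in polynomial time, and its strategy has expected profit at least*
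$$\mathrm{OFF}-\tfrac12\min\{A,\sqrt{nWA}\}.$$

**Proof.** For every $S$ and $\pi$, the profit $R(S,\pi)$ exceeds the average of $R(S,\cdot)$ by at most $A/2$. Serving a fixed set is a rank strategy, so $\mathrm{OFF}-\mathrm{RANK}\le A/2$.

Now let $A>0$, and compare $\mathrm{OFF}$ with the bound of Lemma 1. The terms with $b_i$ cancel by (1). A pair with $w_{ij}\ge w_{ji}$ contributes
$$w_{ji}E[\Delta]+(w_{ij}-w_{ji})E[\mathbf 1_{T_i<T_j}\Delta]\le\frac{Wh}{16\eta}+4\eta(w_{ij}-w_{ji})$$
to the difference, by Lemma 3. Summing over pairs and using Lemma 2 gives
$$\mathrm{OFF}-\mathrm{RANK}\le\frac{nW}{64\eta}+4\eta A.$$
Take $\eta=\frac1{16}\sqrt{nW/A}$. □

## 4. Optimal strategies

In this section we prove that deciding whether $\mathrm{ON}>0$ is PSPACE-complete. We first show that a stopping game with affine costs is hard. We then build a market in which the arrival order plays this game.

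### 4.1. Toll games

A *toll game* has an input $y\in\{0,1\}^k$, fair coins $r_1,\dots,r_N\in\{0,1\}$, tolls $c_0,\dots,c_{N-1}$ and a prize $P$. The toll $c_t$ is affine in $(y,r_1,\dots,r_t)$, and $P$ is affine in $(y,r_1,\dots,r_N)$. All of them are nonnegative on 0/1 arguments.

After $t<N$ coins, the player either quits or pays $c_t$ to see the next coin. After $N$ coins she collects $P$. Her optimal continuation values are
$$F_N=P,\qquad F_t=\big(E_{r_{t+1}}[F_{t+1}]-c_t\big)_+.$$
The game *represents* a function $G(y)$ if $F_0=G+L$ for an affine function $L(y)$, which we store with the game. A game may ignore some inputs. Constants are represented by games with no coins.

**Lemma 5.** *From a game representing $G$, we can construct games representing:*

1. *$G+\ell$, for an affine function $\ell$;*
2. *the sum of $G$ over both values of one input;*
3. *$G_+$;*
4. *$G+y_iy_j$ and $G-y_iy_j$.*

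*Starting from a constant, any sequence of these operations can be carried out in time polynomial in its description.*

**Proof.** Let the positive integer $K$ bound the sum of the absolute values of all coefficients of the tolls, the prize and $L$. Note that $|G|\le K$.

For (1), replace $L$ by $L-\ell$. For (2), turn the input into a new first coin with toll zero, double all tolls and the prize, and sum $L$ over that input.

For (3), let $U(y)=E[P-\sum_tc_t]$. This is the affine expected gain from never quitting. Put a new coin $z$ in front of the game, with toll $(L+U+K)/2\ge0$, and add $Kz$ to the prize. If $z=0$, the continuation value is $G+L$. If $z=1$, the prize covers all remaining tolls, so never quitting is optimal and the continuation value is $U+K$. Paying the first toll is therefore worth $G/2$. After doubling all tolls and the prize, the new game satisfies
$$E[F_1]-c_0=G,\qquad F_0=G_+.\tag{3}$$

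For (4), let $\ell$ be affine with $|\ell|\le1$, let $K'=K+1$, and let $z$ be a new input. Then
$$G+\ell_+=\sum_{z\in\{0,1\}}\big((G+K'-2K'z)_++\ell\big)_+-K'-\ell,$$
because the two summands are $G+K'+\ell$ and $\ell_+$. The right-hand side is obtained by (1)–(3). Now use $y_iy_j=(y_i+y_j-1)_+$ and $-y_iy_j=(y_i-y_j)_+-y_i$.

Each operation adds $O(1)$ coins. Apart from the coefficients supplied in (1), it increases $K$ and the common denominator by at most a constant factor. So all numbers have polynomial length. □

**Lemma 6.** *Given a toll game with no input and with $E[F_1]-c_0\in\{-\frac12,\frac12\}$, it is PSPACE-hard to decide which value holds.*

**Proof.** We first show how to multiply a represented 0/1-valued function $G(y)$ by the output $\varphi(y)$ of a Boolean circuit. Introduce a variable for each gate, and let $g$ be the vector of these variables. Use the standard penalties
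$$uv-2uo-2vo+3o\quad\text{for a gate }o=u\wedge v,\qquad (u+o-1)^2\quad\text{for a gate }o=\neg u.$$
Each is zero if its gate is correct and a positive integer otherwise. Let $Q(y,g)$ be the sum of the penalties plus $1-g_{\rm out}$. Then $Q$ vanishes for exactly one $g$ if $\varphi(y)=1$, and for no $g$ otherwise. Hence
$$G\varphi=\sum_g(G-Q)_+,$$
which takes polynomially many operations of Lemma 5.

Given a circuit $f:\{0,1\}^s\to\{0,1\}^s$ and two strings $a,e$, it is PSPACE-hard to decide whether $2^s$ iterations of $f$ take $a$ to $e$. Indeed, $f$ can be the step function of a polynomial-space machine whose unique accepting configuration is a fixed point.

Let $G_j(a,e)$ indicate that $2^j$ iterations take $a$ to $e$. The function $G_0$ is computed by a circuit, so it can be represented. Since the midpoint of a deterministic computation is unique,
$$G_{j+1}(a,e)=\sum_{m\in\{0,1\}^s}\big(G_j(a,m)+G_j(m,e)-1\big)_+.$$
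To use the game for $G_j$ only once, write
$$G_j(a,m)+G_j(m,e)=\sum_{\sigma,a',e'}G_j(a',e')\,\varphi(a,e,m,\sigma,a',e').$$
Here $\sigma$ is a bit, and $\varphi$ tests that $(a',e')$ equals $(a,m)$ if $\sigma=0$ and $(m,e)$ if $\sigma=1$.

Each level thus adds polynomially many operations, and we can represent $G_s$ in polynomial time. Substitute the given strings, subtract $\frac12$, and apply operation (3). Equation (3) finishes the proof. □

### 4.2. From games to markets

Positive influence can reward a sale made before or after another sale. We use this to turn the relative order of two buyers into a coin. The main difficulty is that an early arrival may reveal something about a future coin. We deal with it by charging a deposit that is refunded in expectation only when no such arrival has occurred.

**Theorem 7.** *Deciding whether $\mathrm{ON}>0$ is PSPACE-complete. Unless P = PSPACE, no deterministic polynomial-time strategy earns a positive fraction of $\mathrm{ON}$ in every market, even if the fraction may depend on the market.*

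**Proof.** Backward induction, evaluated depth first, computes $\mathrm{ON}$ in polynomial space. For hardness, take a game from Lemma 6. Write $g_t=-c_t$ for $t<N$, and $g_N=P$.

*The market.* There are decision buyers $d_0,\dots,d_N$, and a block $B_t=\{u_t,v_t,p_t,q_t\}$ for each $1\le t\le N$. Let $x_i$ now indicate that the online seller serves $i$. Let $[i\to j]$ indicate that $i$ and $j$ are both served and $i$ arrives first. A linear combination of these indicators is the profit function of a market whenever every $[i\to j]$ has a nonnegative coefficient. Define
$$\begin{aligned}
\Phi_t&=[u_t\to p_t]+[p_t\to v_t]-2x_{p_t}+[v_t\to q_t]+[q_t\to u_t]-2x_{q_t}&&(1\le t\le N),\\
\Psi_t&=[d_{t-1}\to d_t]+[p_t\to d_t]+[q_t\to d_t]-2x_{d_t}&&(1\le t\le N),\\
\Theta_t&=6\sum_{i\in B_{t+1}}[d_t\to i]-14x_{d_t}&&(0\le t<N),
\end{aligned}$$
and put $\Psi_0=\Theta_N=0$.

Write $g_t=\gamma_t+\sum_{s\le t}\big(\gamma_{ts}r_s+\gamma'_{ts}(1-r_s)\big)$ with $\gamma_{ts},\gamma'_{ts}\ge0$. For positive scales $\lambda_t$, fixed below, let
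$$\Gamma_t=\lambda_t\Big(\gamma_tx_{d_t}+\sum_{s\le t}\big(\gamma_{ts}[p_s\to d_t]+\gamma'_{ts}[q_s\to d_t]\big)\Big).$$
The profit function is
$$R=M'\sum_t\Phi_t+M\sum_t(\Psi_t+\Theta_t)+\sum_t\Gamma_t.$$
Here $M$ exceeds the sum of the absolute values of all coefficients in the $\Gamma_t$. The number $M'$ exceeds the corresponding sum for the last two sums in $R$ together.

*Block buyers.* View a deterministic strategy as a function of the arrival history, so that we can change its decisions on one buyer and keep the others. Serving $u_t$ and $v_t$ never decreases $R$, so assume they are always served.

Serving $p_t$ then does not decrease $R$ if the three buyers arrive in the order $u_t,p_t,v_t$. In any other order it decreases $R$, by the choice of $M'$. The seller can check this condition when $p_t$ arrives. We may therefore assume that $p_t$ is served exactly in the order $u_t,p_t,v_t$. Likewise, $q_t$ is served exactly in the order $v_t,q_t,u_t$.

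Now $\Phi_t=0$, and at most one of $p_t,q_t$ is served, so $\Psi_t\le0$. We read a sale to $p_t$ as $r_t=1$ and a sale to $q_t$ as $r_t=0$.

*Decision buyers.* Suppose $d_t$ is served, with $t<N$. Conditioned on the history at that moment, the expectation of the deposit $\Theta_t$ is as follows.

- Suppose neither $u_{t+1}$ nor $v_{t+1}$ has arrived. Each of $p_{t+1},q_{t+1}$ that has not arrived will be served with probability $\frac16$. The expectation is minus the number of these two that have arrived.
- Suppose exactly one of $u_{t+1},v_{t+1}$ has arrived. Only one of $p_{t+1},q_{t+1}$ can still be served, with probability at most $\frac12$. The expectation is at most $6+3-14$.
- If both have arrived, the expectation is $-14$.

Call a sale to $d_t$ *proper* if two conditions hold. First, if $t\ge1$, then $d_{t-1}$ and one of $p_t,q_t$ have already been served. Second, if $t<N$, then no buyer of $B_{t+1}$ has arrived.

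At the arrival of $d_t$, the conditional expectation of $M(\Psi_t+\Theta_t)$ is zero for a proper sale or no sale. It is at most $-M$ for an improper sale. By the choice of $M$, a strategy is improved by refusing all decision buyers from its first improper sale onwards. So we may assume that all sales to decision buyers are proper. The expected profit is then
$$E\Big[\sum_t\lambda_tx_{d_t}\,g_t(r_1,\dots,r_t)\Big].$$

*The simulation.* Call the arrival of $d_t$ *clean* if a sale would be proper and none of the $h=5(N-t)$ buyers in $\bigcup_{s>t}(B_s\cup\{d_s\})$ has arrived. If it is not clean, $d_N$ can no longer be served properly. Since $g_s\le0$ for $s<N$, it is then optimal to stop serving decision buyers.

After a sale at a clean arrival of $d_t$ with $t<N$, those $h$ buyers come in uniformly random order. The arrival of $d_{t+1}$ is clean with $r_{t+1}=1$ exactly when the following holds for the sequence of those buyers that precede $d_{t+1}$. The sequence lies in $B_{t+1}$, contains $u_{t+1}$ before $p_{t+1}$, and does not contain $v_{t+1}$ before $p_{t+1}$.

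There are $1$, $4$ and $4$ such sequences of lengths $2$, $3$ and $4$. The event therefore has probability
$$\rho_t=\frac{(h-3)!+4(h-4)!+4(h-5)!}{h!}.$$
By symmetry, a clean arrival with $r_{t+1}=0$ has the same probability. Set $\lambda_0=1$ and $\lambda_{t+1}=\lambda_t/(2\rho_t)$. All numbers in the market have polynomial length.

We claim that the optimal continuation profit at a clean arrival of $d_t$ is $\lambda_tF_t$. For $t=N$ it is $\lambda_NP$. For $t<N$, refusing yields zero, and by backward induction serving yields
$$-\lambda_tc_t+2\rho_t\lambda_{t+1}E_{r_{t+1}}[F_{t+1}]=\lambda_t\big(E_{r_{t+1}}[F_{t+1}]-c_t\big).$$
This proves the claim. The arrival of $d_0$ is clean exactly when she comes first. Hence $\mathrm{ON}=F_0/(5N+1)$, and the first statement follows from Lemma 6.

For the second statement, condition on the first arrival and the first decision. If $d_0$ comes first and is served, the best expected profit is $E[F_1]-c_0=\pm\frac12$. In every other case it is at most zero. A deterministic strategy that earns a positive fraction of $\mathrm{ON}$ must therefore serve $d_0$ in first position if and only if the sign is positive. This one decision solves the problem of Lemma 6. □

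## 5. Online vs. offline

In this section we show that Theorem 4 is tight. We begin with an example showing that the positions in Algorithm 1 are needed.

**Example 8.** Take two groups $V_1,V_2$ of $k$ buyers each. Let $w_{ij}=1$ for $i\in V_1$ and $j\in V_2$, and let all other influences be zero, so $A=k^2$. Let $b_i=-k/2$ on $V_1$ and $b_i=0$ on $V_2$. No fixed set has positive expected profit. Now serve all of $V_2$, together with the buyers of $V_1$ who arrive in the first $k$ positions. This earns
$$\frac12\sum_{t=1}^k\Big(\frac{k(2k-t)}{2k-1}-\frac k2\Big)=\frac{k^3}{4(2k-1)}>\frac A8.$$

For the lower bound, we use mutual links to force the seller to serve almost everyone or almost no one. She must commit early, while the better choice depends on the whole order.

**Lemma 9.** *For every $k$, there is an unweighted market with $8k$ buyers and $A=k^2$ such that $\mathrm{OFF}=\Omega(k^{3/2})$ and $\mathrm{ON}=O(k^{4/3})$ as $k\to\infty$.*

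**Proof.** Choose disjoint sets $V_1,V_2\subset V$ of size $k$. Let all influences be $1$, except that those from $V_2$ to $V_1$ are $0$. Put $\bar w_{ij}=(w_{ij}+w_{ji})/2\ge\frac12$ and $b_i=-\frac12\sum_{j\neq i}\bar w_{ij}$. Let $\sigma_{ij}$ be $1$ if $i$ precedes $j$, and $-1$ otherwise. Then
$$R(S,\pi)=D(S)-\frac12\sum_{i\in S,\,j\notin S}\bar w_{ij},\qquad\text{where } D(S)=\frac12\sum_{i\in S\cap V_1,\ j\in S\cap V_2}\sigma_{ij}.$$

Write $D=D(V)$. Signs of disjoint pairs are independent and have mean zero, so $E[D^2]\le k^3/2$.

The offline seller can choose between $V$ and $\emptyset$. Conditioning on the arrival times of $V_1$, Jensen's inequality and the central limit theorem give
$$\mathrm{OFF}\ge E[D_+]\ge\frac k2\,E\Big(\sum_{i\in V_1}(1-2T_i)\Big)_+=\Omega(k^{3/2}).$$

Now let an online strategy serve $S$. Put $d=\min\{|S|,8k-|S|\}$, and let $\xi$ indicate that $|S|>4k$. The cut term in $R$ costs at least $\frac14d\cdot4k=dk$. Each buyer lies in at most $k$ pairs of $V_1\times V_2$, so $|D(S)-\xi D|\le dk/2$. Thus
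$$R(S,\pi)\le\xi D-dk/2.$$

Let $L=\lceil k^{2/3}\rceil$, and let $\zeta$ indicate that more than half of the first $L$ buyers are served. If $\zeta\ne\xi$, then $d\ge L/2$. So in all cases
$$R(S,\pi)\le\zeta D+\Big(|D|-\frac{Lk}4\Big)_+\le\zeta D+\frac{D^2}{Lk}.$$

Suppose the first $L$ arrivals contain $a_1$ buyers of $V_1$ and $a_2$ buyers of $V_2$, and condition on these arrivals.

- Pairs with both members still to come contribute zero to $D$ in expectation.
- Pairs with exactly one arrived member contribute $k(a_1-a_2)/2$.
- The remaining pairs contribute at most $a_1a_2/2\le L^2/8$ in absolute value.

The difference $a_1-a_2$ is a sum of $L$ draws without replacement from values in $\{-1,0,1\}$ with mean zero. Hence $E[(a_1-a_2)^2]\le L$. Since $\zeta$ is determined by the first $L$ arrivals,
$$E[R(S,\pi)]\le\frac{k\sqrt L}2+\frac{L^2}8+\frac{k^2}{2L}=O(k^{4/3}).\qquad\square$$

**Theorem 10.** *Let $n\ge3$ and $3\le m\le n^2$. Among unweighted markets with $n$ buyers and at most $m$ one-way links, the largest value of $\mathrm{OFF}-\mathrm{ON}$ is*
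$$\Theta\big(\min\{m,\sqrt{nm}\}\big).$$

**Proof.** The upper bound is Theorem 4.

For the lower bound, note that $\mathrm{OFF}$ is additive over disjoint unions of markets. So is $\mathrm{ON}$. Indeed, the order inside one component is independent of the other components' orders and of their interleaving. This outside information only randomizes the strategy used on that component.

By Lemma 9, there is a constant $k_0$ such that its markets have gap $\Omega(k^{3/2})$ for all $k\ge k_0$. If $m\ge8k_0n$, take $k=\lfloor m/(8n)\rfloor$ and use $\lfloor n/(8k)\rfloor\ge1$ copies of that market. They have at most $nk/8\le m$ one-way links, and their total gap is $\Omega(n\sqrt k)=\Omega(\sqrt{nm})$.

If $m<8k_0n$, use $\lfloor\min\{n,m\}/3\rfloor$ directed triangles with unit weights and $b_i=-\frac35$. Each is a scaled copy of Example 4 of [1], with $\mathrm{OFF}=\frac1{10}$ and $\mathrm{ON}=0$. The total gap is $\Omega(\min\{n,m\})$, which in this range is $\Omega(\min\{m,\sqrt{nm}\})$.

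In both cases, add isolated buyers with $b_i=0$ to reach $n$ buyers. □

Multiplying all values and influences by $W$ shows that the dependence on $W$ in Theorem 4 is also tight. We leave open whether Theorem 7 holds for unweighted networks.
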